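\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\ELpp}{$\mathcal{EL}^{++}$}
\newcommand{\ci}{\sqsubseteq}
\newcommand{\cbox}{\mathcal{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\dm}{\mathcal{D}}
\newcommand{\BC}{\mathbf{BC}}
\newcommand{\con}{\mathrm{con}}
\newcommand{\reach}{\rightsquigarrow}
\newcommand{\crule}[1]{\textbf{CR#1}}
\newcommand{\nf}[1]{\textbf{NF#1}}

\title{A Short Correctness Proof for VEL's \ELpp\ Algorithm\\ over Convex Concrete Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The verified reasoner VEL decides subsumption in \ELpp\ by running the completion algorithm of Baader, Brandt, and Lutz with one added axiom. Its completeness proof builds a quotient structure and carries an invariant about derivation trees through the whole run. We give a short, self-contained proof that the algorithm is correct. It covers nominals, the bottom concept, role chains, and any finite number of disjoint convex concrete domains with decidable satisfiability and implication. The elements of our countermodel are the labels that the algorithm computes. Two labels are related by a role when every concept with the first label has an edge to some concept with the second. Each axiom can then be checked directly from the completion rules, with no auxiliary equivalence relation, no derivation trees, and no induction. The proof concerns the algorithm rather than its code, and it has not been mechanized.
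\end{abstract}

\section{Introduction}
Large ontologies in medicine and biology are written in the OWL2 EL profile, and their users depend on reasoners to work out which concepts subsume which. The logic behind the profile is \ELpp, introduced together with a completion algorithm by \citet{bbl}. The algorithm attaches a set of known subsumers, called a label, to each basic concept. It then draws role edges between concepts and enlarges the labels until nothing more can be added.

The rules are easy to state, but their completeness has been troublesome. A nominal can force two concepts to denote the same object. The algorithm responds by copying labels, but it does not copy edges. The original proof therefore merges such concepts and shows, by induction on the run, that merged concepts end up with the same outgoing edges. While building the reasoner VEL in Coq, \citet{vel} found that the merging relation need not be transitive. They repaired it by adding an axiom, the $A$-extension, and they handled the induction through an invariant on \emph{role trees}. Their main theorem says that the resulting algorithm accepts exactly the valid subsumptions.

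We prove this theorem without comparing the edges of merged concepts at all. We take the labels themselves as the elements of the countermodel, and we put an $r$-edge from a label $X$ to a label $Y$ when
\begin{center}
\emph{every} concept labeled $X$ has an $r$-edge to \emph{some} concept labeled $Y$.
\end{center}
Statements of this form compose, so role chains hold. An existential axiom gives the same edge to all concepts with the same label, so existential axioms hold too.

\paragraph{Contributions}
We work with full \ELpp\ over disjoint convex concrete domains with decidable satisfiability and implication. We provide:
\begin{itemize}
\item A pen-and-paper proof of termination, soundness, and completeness of VEL's algorithm for every order of rule application (Theorem~\ref{correctness}). It relies on no earlier lemma.
\item A countermodel that uses only the fact that the final labels and edges contain the initial ones and are closed under the rules.
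\item Two short examples, one adapted from earlier work, showing that neither convexity nor the $A$-extension can be dropped.
\end{itemize}

\section{Related Work}
The closest work is the proof of \citet{bbl,bbltr} as repaired by \citet{vel}. We take the normalization rules, the completion rules, the soundness invariant, and the use of convexity from the former. From the latter we take the $A$-extension and the idea of defining a feature only where a label mentions it. Our contribution is the countermodel.

\subsubsection*{Other Calculi}
\citet{kroetzsch} gives Datalog calculi for a logic with nominals and role chains, and \citet{kks} give a calculus for $\mathcal{EL}$ with nominals. \citet{alrabbaa} treat $\mathcal{EL}_\bot$ with a convex concrete domain, but without nominals or role inclusions. These results concern other procedures, so they do not directly establish the correctness of VEL's rules.

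\subsubsection*{Mechanized Proofs}
\citet{moose} formalize an ELK-style calculus in Lean. They exclude concrete domains and restrict how nominals combine with other constructs. \citet{km} reports a Lean proof, also by a canonical model, for the completion procedure of the reasoner KM. We know of no proof for VEL's algorithm other than that of \citet{vel}.

\subsubsection*{Abstraction of Transition Systems}
Both parts of our construction are familiar elsewhere. Identifying points that carry the same formulas is filtration in modal logic \citep{modal}. Edges defined by ``every \dots\ some'' are the must-transitions of \citet{larsen}, in the form used for abstraction by \citet{dams}. We have not seen them used for \ELpp\ completion.

\section{Formalization of \ELpp}

\subsection{Primitives}
We fix disjoint infinite sets of concept, role, individual, and feature names.

\subsubsection{Concrete Domains}
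We also fix concrete domains $\dm_1,\dots,\dm_n$. Each $\dm_j$ has a nonempty set of values and a set of predicates. A predicate $p$ has an arity $k\ge1$ and denotes a $k$-ary relation on the values of its domain. The domains are \emph{disjoint}: no two share a value or a predicate name.

A \emph{$j$-atom} is an expression $p(f_1,\dots,f_k)$, where $p$ is a $k$-ary predicate of $\dm_j$ and the $f_i$ are feature names. An \emph{assignment} is a partial function $\delta$ from feature names to values. It satisfies $p(f_1,\dots,f_k)$ if all $\delta(f_i)$ are defined and their tuple belongs to the relation of $p$. A finite set $\Gamma$ of $j$-atoms is \emph{satisfiable} if some assignment satisfies all its members. It \emph{implies} a $j$-atom $\alpha$ if every such assignment satisfies $\alpha$.

The domain $\dm_j$ is \emph{convex} if the following holds for all finite sets $\Gamma,\Theta$ of $j$-atoms. If $\Gamma$ is satisfiable and implies no member of $\Theta$, then some assignment satisfies all of $\Gamma$ and no member of $\Theta$.\footnote{Convexity is often stated for total assignments. That version implies ours: apply it to the members of $\Theta$ whose features all occur in $\Gamma$, and restrict the resulting assignment to the features of $\Gamma$. Implication itself must refer to partial assignments. Otherwise the empty set would imply ``$f$ is a rational number'', although $f$ may be undefined.} Disjointness, convexity, and decidability are part of the setting of \citet{bbl}, whose rational and string domains are the ones VEL implements.

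\subsubsection{Language}
The \emph{basic concepts} are $\top$, the concept names, the nominals $\{a\}$ for individual names $a$, and the atoms. \emph{Concepts} are built from basic concepts and $\bot$ using $C\sqcap D$ and $\exists r.C$. A \emph{CBox} is a finite set of concept inclusions $C\ci D$ and role inclusions $r_1\circ\dots\circ r_k\ci s$ with $k\ge1$.

\subsubsection{Semantics}
An interpretation $\I$ has a nonempty domain $\Delta$. It gives each concept name a subset of $\Delta$, each role name a binary relation on $\Delta$, and each individual name an element of $\Delta$. Distinct individual names may denote the same element. It also gives each $x\in\Delta$ an assignment $\delta_x$, which records the feature values of $x$. We set
\begin{gather*}
\top^\I=\Delta,\qquad \bot^\I=\emptyset,\qquad \{a\}^\I=\{a^\I\},\qquad
\alpha^\I=\{x\mid \delta_x\text{ satisfies }\alpha\},\\
(C\sqcap D)^\I=C^\I\cap D^\I,\qquad
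(\exists r.C)^\I=\{x\mid (x,y)\in r^\I\text{ for some }y\in C^\I\}.
\end{gather*}
A \emph{model} of a CBox satisfies all its axioms, with $\ci$ read as inclusion and $\circ$ as composition. We write $C\ci_\cbox D$ if $C^\I\subseteq D^\I$ in every model $\I$ of $\cbox$.

\section{The Algorithm}
The procedure $\texttt{check\_subsumption}(\cbox,C,D)$ has five steps. A name is \emph{fresh} if it occurs nowhere in the input and has not been introduced before.

\subsection{Transformation}
The first step chooses fresh concept names $A,B$ and adds $A\ci C$ and $D\ci B$ to $\cbox$.

\subsection{Normalization}
The second step applies \nf1--\nf4 from Table~\ref{nf} as long as possible, and then does the same with \nf5--\nf7. When both conjuncts are non-basic, VEL applies \nf2 twice in a row, which is one permitted order.

\begin{table}[t]
\centering
\begin{tabular}{|l|l|l|}
\hline
Rule & Replace & By\\
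\hline
\nf1 & $r_1\circ\dots\circ r_k\ci s$ with $k\ge3$ & $r_1\circ\dots\circ r_{k-1}\ci u$,\quad $u\circ r_k\ci s$\\
\nf2 & $\hat G\sqcap G'\ci H$ or $G'\sqcap\hat G\ci H$ & $\hat G\ci F$,\quad $F\sqcap G'\ci H$\\
\nf3 & $\exists r.\hat G\ci H$ & $\hat G\ci F$,\quad $\exists r.F\ci H$\\
\nf4 & $\bot\ci H$ & nothing\\
\hline
\nf5 & $\hat G\ci\hat H$ & $\hat G\ci F$,\quad $F\ci\hat H$\\
\nf6 & $P\ci\exists r.\hat G$ & $P\ci\exists r.F$,\quad $F\ci\hat G$\\
\nf7 & $P\ci G\sqcap H$ & $P\ci G$,\quad $P\ci H$\\
\hline
\end{tabular}
\caption{Normalization rules. Here $P$ is basic, concepts with a hat are not basic, $F$ is a fresh concept name, and $u$ is a fresh role name.}
\label{nf}
\end{table}

\subsubsection{Termination Measure}
Let the size of an axiom be its number of occurrences of $\sqcap$, $\exists$, $\bot$, and $\circ$. Every rule replaces an axiom by at most two strictly smaller ones. Hence the sum of $3^{\mathrm{size}}$ over all axioms decreases, and normalization terminates.

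\subsubsection{Normal Form}
After the first phase, role inclusions have length at most two, and the left side of each concept inclusion is $P_1$, $P_1\sqcap P_2$, or $\exists r.P_1$ with $P_1,P_2$ basic. The second phase preserves this. Once \nf5--\nf7 no longer apply, each axiom therefore has one of the forms
\[
P_1\ci E,\qquad P_1\sqcap P_2\ci E,\qquad P_1\ci\exists r.Q,\qquad \exists r.P_1\ci E,\qquad r\ci s,\qquad r_1\circ r_2\ci s,
\]
where $P_1,P_2,Q$ are basic and $E$ is basic or $\bot$.

\subsection{A-extension}
The third step adds $\{t\}\ci\exists r_t.A$ for a fresh individual name $t$ and a fresh role name $r_t$. We call the resulting CBox $\K$. It is still in normal form.

\begin{lemma}[Reduction]\label{reduction}
$C\ci_\cbox D$ if and only if $A\ci_\K B$.
\end{lemma}

\begin{proof}
A model of $\K$ is a model of $\cbox\cup\{A\ci C,\ D\ci B\}$, because the axioms produced by each normalization rule entail the axiom they replace. In such a model, $C\ci_\cbox D$ gives $A^\I\subseteq C^\I\subseteq D^\I\subseteq B^\I$.

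Conversely, let $\I$ be a model of $\cbox$ with $x\in C^\I\setminus D^\I$. Reinterpret the fresh names in their order of introduction. Put $A^\I=C^\I$ and $B^\I=D^\I$. At each normalization step that introduces a name, put $F^\I=\hat G^\I$ or $u^\I=r_1^\I\circ\dots\circ r_{k-1}^\I$. Finally, put $t^\I=x$ and $r_t^\I=\{(x,x)\}$. The axioms created at each step then hold, so we obtain a model of $\K$ with $x\in A^\I\setminus B^\I$.
\end{proof}

\subsection{Classification}
Let $\BC$ consist of $\top$ and the basic concepts occurring in $\K$. (Adding finitely many unused names to $\BC$ changes none of the arguments.) The fourth step maintains a \emph{label} $S(P)\subseteq\BC\cup\{\bot\}$ for each $P\in\BC$, and a set $R(r)\subseteq\BC\times\BC$ of \emph{$r$-edges} for each role name $r$. It starts from $S(P)=\{P,\top\}$ and $R(r)=\emptyset$, and applies the rules of Table~\ref{cr} as long as one of them adds something. Only finitely many additions are possible, so it terminates.

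In the table, $\con_j(X)$ is the set of $j$-atoms in $X$. We write $P\reach Q$ if some path of edges ends at $Q$ and starts either at $P$ or at a nominal in $\BC$. Paths may mix roles and may have length zero.

\begin{table}[t]
\centering
\begin{tabular}{|l|l|l|}
\hline
Rule & If & Add\\
\hline
\crule1 & $P_1\in S(P)$ and $P_1\ci E\in\K$ & $E$ to $S(P)$\\
\crule2 & $P_1,P_2\in S(P)$ and $P_1\sqcap P_2\ci E\in\K$ & $E$ to $S(P)$\\
\crule3 & $P_1\in S(P)$ and $P_1\ci\exists r.Q\in\K$ & $(P,Q)$ to $R(r)$\\
\crule4 & $(P,Q)\in R(r)$, $P_1\in S(Q)$, and $\exists r.P_1\ci E\in\K$ & $E$ to $S(P)$\\
\crule5 & $(P,Q)\in R(r)$ and $\bot\in S(Q)$ & $\bot$ to $S(P)$\\
\crule6 & $\{a\}\in S(P)\cap S(Q)$ and $P\reach Q$ & all of $S(Q)$ to $S(P)$\\
\crule7 & $\con_j(S(P))$ is unsatisfiable & $\bot$ to $S(P)$\\
\crule8 & $\con_j(S(P))$ implies a $j$-atom $\alpha\in\BC$ & $\alpha$ to $S(P)$\\
\crule9 & two atoms in $S(P)$ from different domains share a feature & $\bot$ to $S(P)$\\
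\crule{10} & $(P,Q)\in R(r)$ and $r\ci s\in\K$ & $(P,Q)$ to $R(s)$\\
\crule{11} & $(P,Q)\in R(r_1)$, $(Q,Q')\in R(r_2)$, and $r_1\circ r_2\ci s\in\K$ & $(P,Q')$ to $R(s)$\\
\hline
\end{tabular}
\caption{Completion rules.}
\label{cr}
\end{table}

\subsection{Subsumption Checking}
The last step returns \texttt{true} if $B\in S(A)$, if $\bot\in S(A)$, or if $\bot\in S(\{a\})$ for some nominal $\{a\}\in\BC$. Otherwise it returns \texttt{false}.

\section{Proving Correctness}

\begin{theorem}[Correctness]\label{correctness}
Let the concrete domains be disjoint and convex, with correct decision procedures for satisfiability and implication. For every CBox $\cbox$, all concepts $C,D$, and every order of rule application, the algorithm terminates, and
\[
\textup{\texttt{check\_subsumption}}(\cbox,C,D)=\textup{\texttt{true}}\iff C\ci_\cbox D.
\]
\end{theorem}

Termination was shown above. By Lemma~\ref{reduction}, it remains to show that the answer is \texttt{true} exactly when $A\ci_\K B$.

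\subsection{Soundness}
Fix a model $\I$ of $\K$. We claim that throughout classification:
\begin{enumerate}
\item[(a)] $E\in S(P)$ implies $P^\I\subseteq E^\I$;
\item[(b)] $(P,Q)\in R(r)$ implies $P^\I\subseteq(\exists r.Q)^\I$.
\end{enumerate}
Both hold initially. Consider a rule application, in the notation of Table~\ref{cr}. If $P^\I$ is empty, whatever it adds satisfies (a) and (b). So let $x\in P^\I$ be arbitrary.
\begin{itemize}
\item \crule1--\crule3. By (a), $x$ belongs to the left side of the axiom, and hence to its right side.
\item \crule4, \crule5. By (b), $x$ has an $r$-successor in $Q^\I$. In \crule4 this successor lies in $P_1^\I$ by (a), so $x\in E^\I$. In \crule5 its existence contradicts (a).
\item \crule6. The path to $Q$ starts at a concept with nonempty extension, so $Q^\I\ne\emptyset$ by (b). By (a), both $P^\I$ and $Q^\I$ are contained in $\{a^\I\}$. Thus $x\in Q^\I$, and $x$ belongs to every member of $S(Q)$ by (a).
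\item \crule7--\crule9. By (a), $\delta_x$ satisfies every atom in $S(P)$. This gives $x\in\alpha^\I$ in \crule8. It contradicts the premise of \crule7, and also that of \crule9, since the domains share no value.
\item \crule{10}, \crule{11}. Apply (b) once or twice, and then the role inclusion.
\end{itemize}
Suppose the answer is \texttt{true}. Since $\{a\}^\I\neq\emptyset$, (a) excludes $\bot\in S(\{a\})$. So $B$ or $\bot$ is in $S(A)$, and (a) gives $A^\I\subseteq B^\I$. As $\I$ was arbitrary, $A\ci_\K B$.

\subsection{Completeness}
Suppose the answer is \texttt{false}, and let $S,R$ be the final labels and edges. We construct a model of $\K$ that refutes $A\ci B$.

Call $P\in\BC$ \emph{anchored} if there is a path of edges to $P$ from a nominal in $\BC$. In that case $Q\reach P$ for every $Q\in\BC$. The domain of our model is
\[
\Delta=\{S(P)\mid P\text{ is anchored and }\bot\notin S(P)\}.
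\]
Every nominal in $\BC$ is anchored. So is $A$, because the $A$-extension and \crule3 give $(\{t\},A)\in R(r_t)$. Since the answer is \texttt{false}, $\Delta$ contains $S(A)$ and the labels of all these nominals.

\subsubsection{Feature Values}
We first choose an assignment for each element.

\begin{lemma}\label{features}
For each $X\in\Delta$ there is an assignment $\delta_X$ that satisfies an atom $\alpha\in\BC$ if and only if $\alpha\in X$.
\end{lemma}

\begin{proof}
Fix $j$. Since $\bot\notin X$, the set $\con_j(X)$ is satisfiable by \crule7. By \crule8 it implies no $j$-atom of $\BC\setminus X$. Convexity gives an assignment $\delta_j$ that satisfies $\con_j(X)$ and no $j$-atom of $\BC\setminus X$. Both properties survive when we restrict $\delta_j$ to the features occurring in $\con_j(X)$, and then all its values belong to $\dm_j$.

By \crule9, no feature is assigned by two of the restricted $\delta_j$. Let $\delta_X$ be their union. The domains share no value, so $\delta_X$ satisfies a $j$-atom exactly when $\delta_j$ does.
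\end{proof}

\subsubsection{The Label Model}
Define $\I$ on $\Delta$ using the assignments $\delta_X$. For each concept name $F$, let $F^\I=\{X\in\Delta\mid F\in X\}$. Let $a^\I=S(\{a\})$ if $\{a\}\in\BC$, and interpret other individual names arbitrarily. For $X,Y\in\Delta$, let
\begin{equation}\label{roles}
(X,Y)\in r^\I\iff
\text{every $P\in\BC$ with $S(P)=X$ has an $r$-edge to some $Q$ with $S(Q)=Y$.}
\end{equation}
For all $X\in\Delta$ and $E\in\BC\cup\{\bot\}$, we have
\begin{equation}\label{truth}
X\in E^\I\iff E\in X.
\end{equation}
For $\top$, $\bot$, and concept names this follows from the definitions, and for atoms it is Lemma~\ref{features}. For a nominal, it says that $X=S(\{a\})$ if and only if $\{a\}\in X$. The forward direction holds because $\{a\}\in S(\{a\})$. For the converse, write $X=S(P)$ with $P$ anchored. Then $P\reach\{a\}$ and $\{a\}\reach P$, and both labels contain $\{a\}$. By \crule6, each of the two labels contains the other.

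\subsubsection{Checking the Axioms}
We go through the normal forms, using \eqref{truth} for the basic concepts and $\bot$.
\begin{itemize}
\item $P_1\ci E$ and $P_1\sqcap P_2\ci E$. A label containing $P_1$, or both $P_1$ and $P_2$, contains $E$ by \crule1 or \crule2, respectively.

\item $P_1\ci\exists r.Q$. Let $P_1\in X\in\Delta$. By \crule3, every $P$ labeled $X$ has an $r$-edge to $Q$. One such $P$ is anchored, so $Q$ is anchored, and $\bot\notin S(Q)$ by \crule5. Thus $S(Q)\in\Delta$, and $(X,S(Q))\in r^\I$ by \eqref{roles}. Finally, $S(Q)\in Q^\I$ because $Q\in S(Q)$.

\item $\exists r.P_1\ci E$. Let $(X,Y)\in r^\I$ and $P_1\in Y$. Choose a $P$ labeled $X$. It has an $r$-edge to a concept labeled $Y$, so $E\in X$ by \crule4.

\item $r\ci s$. Every $r$-edge is an $s$-edge by \crule{10}, so $r^\I\subseteq s^\I$.

\item $r_1\circ r_2\ci s$. Let $(X,Y)\in r_1^\I$ and $(Y,Z)\in r_2^\I$. Any $P$ labeled $X$ has an $r_1$-edge to some $Q$ labeled $Y$. This $Q$ has an $r_2$-edge to some $Q'$ labeled $Z$. By \crule{11}, $(P,Q')\in R(s)$. Hence $(X,Z)\in s^\I$.
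\end{itemize}
So $\I$ is a model of $\K$. Since $A\in S(A)$ and $B\notin S(A)$, the element $S(A)$ lies in $A^\I\setminus B^\I$. This completes the proof of Theorem~\ref{correctness}.\qed

\subsection{Why Convexity and A-extension Are Needed}
The following examples play no part in the proof. In them, $U,V,W$ are concept names.

\subsubsection{Convexity}
The theorem fails for every non-convex domain. Let $\Gamma,\Theta$ violate convexity. Then $\Gamma$ is nonempty, since the empty assignment satisfies no atom. Take $\cbox=\{\alpha\ci U\mid\alpha\in\Theta\}$, and let $C$ be the conjunction of $\Gamma$. Every assignment satisfying $\Gamma$ satisfies a member of $\Theta$, so $C\ci_\cbox U$. However, $\Gamma$ is satisfiable and implies no member of $\Theta$. Classification therefore ends with $S(A)=\{A,\top\}\cup\Gamma$ and $S(\{t\})=\{\{t\},\top\}$, and the answer is \texttt{false}.

\subsubsection{A-extension}
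\citet{vel} leave open whether the algorithm is complete without the $A$-extension. An example adapted from \citet{kks} shows that it is not. Let
\[
\cbox=\{U\ci\exists r.V,\quad V\ci\{o\},\quad U\ci\exists s.\{o\},\quad \exists s.V\ci W\}.
\]
If $U^\I$ is nonempty in a model of $\cbox$, then $V^\I=\{o^\I\}$. Hence $U\ci_\cbox W$. Without the $A$-extension, classification for this query ends with
\[
S(A)=\{A,\top,U\},\qquad S(V)=\{V,\top,\{o\}\},\qquad S(\{o\})=\{\{o\},\top\}.
\]
All edges start at $A$ or $U$. So $\{o\}\reach V$ fails, \crule6 never puts $V$ into $S(\{o\})$, and the answer is \texttt{false}.

\section{Evaluation}
We compare the steps that the two completeness proofs require. Soundness and Lemma~\ref{features} follow the known arguments, so the saving lies in the rest of the model construction.

\begin{center}
\begin{tabular}{|p{0.13\linewidth}|p{0.46\linewidth}|p{0.29\linewidth}|}
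\hline
Task & Proof in VEL & This proof\\
\hline
Domain & Define a relation on reachable concepts, prove it transitive, and form its classes. & Take a set of labels.\\
\hline
Labels & Prove that equivalent concepts have the same label. & Use \crule6 twice, for nominals only.\\
\hline
Roles & Define role trees and an invariant on them, prove that the rules preserve it, and argue by induction on trees. & Unfold definition \eqref{roles}.\\
\hline
\end{tabular}
\end{center}

The last row is the main difference. The earlier argument transfers edges between equivalent concepts, and closure under the rules does not justify such a transfer. For instance, classifying $\{\{a\}\ci\exists s.V,\ V\ci\{a\}\}$ makes $V$ and $\{a\}$ anchored and gives them the same label. If we then add the single edge $(V,\top)$ to $R(r)$ for another role $r$, the structure remains closed, although $\{a\}$ has no $r$-edge. A proof by edge transfer must therefore use how the edges were derived, which is what role trees record. Definition~\eqref{roles} ignores an edge unless all concepts with the same label can match it, so it needs no such record.

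\section{Conclusion and Future Directions}
Over disjoint convex concrete domains with decidable satisfiability and implication, the correctness of VEL's algorithm follows from a routine reduction, a soundness invariant, and a direct check of a model made of labels. The natural next step is to mechanize this argument and measure how much of the Coq development it replaces. Since completeness uses only the initial labels and closure under the rules, that part of the proof would also carry over unchanged to faster implementations that compute a closed structure in another way.

\end{document}
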